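# On the exact rate of $\ell_1$-penalized estimation with a smooth, highly correlated design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider generalized linear models whose base functions are thresholded features $(h(x,t)-b)_+^\alpha$, where $h$ is any smooth function with non-vanishing gradient in $x$. We show that one integer $r$, the maximal rank of a matrix of derivatives of $h$, determines the entropy exponent of their convex hull and the exponent of the minimax rate. The $\ell_1$-penalized estimator attains this exponent. The rank can be far smaller than both the number of parameters and the dimension of the covariates. The main step is to prove that a kernel $e^{i\mu\phi(x,t)}$ whose mixed Hessian has rank at most $r$ has numerical rank at most $\mu^{r+o(1)}$, with no condition on the set where the rank drops.

## 1. Introduction

We determine the rate of $\ell_1$-penalized estimation when the base functions come from a smooth parametric family. Such functions are highly correlated, and the question is how much the correlation is worth.

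Van de Geer [17] measures correlation by covering numbers. If $m$ base functions can be covered by $O(\epsilon^{-V})$ balls of radius $\epsilon$, the increments of the empirical process over their convex hull are at most of order $\epsilon^s\sqrt{\log m/n}$, with $s=2/(2+V)$. This corresponds to the entropy bound of Ball and Pajor [1], and to the rate $n^{-1/(2-s)}$ for the squared error. Related oracle inequalities are in [3] and [18]. Siegel and Xu [15] improve $s$ for smoothly parametrized families and, continuing [9], show that their exponent is exact for ridge functions. For a parametric family, these exponents are set by the number of parameters. We find the exponent that is correct for each individual family.

Let $\mathcal X=[-1,1]^d$ and $\mathcal T=[-1,1]^q$, and fix an integer $\alpha\ge0$. The family is
$$\Psi:=\{\psi_{t,b}:=(h(\cdot,t)-b)_+^\alpha:\ t\in\mathcal T,\ |b|\le2\},$$
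where $u_+^0:=1\{u>0\}$. Thus $\alpha=0$ gives indicators of sets and $\alpha=1$ gives rectified units.

**Assumption S.** The function $h$ is $C^\infty$ near $\mathcal X\times\mathcal T$. On this set, $|h|\le1$ and $\nabla_xh\ne0$.

Define
$$r:=\max_{\mathcal X\times\mathcal T}\operatorname{rank}\big(\nabla_xh,\ \partial_{t_1}\nabla_xh,\dots,\partial_{t_q}\nabla_xh\big),\qquad s_*:=\frac{2\alpha+1}{r+2\alpha+1}.\tag{1}$$
Geometrically, $r-1$ counts the directions in which a boundary through a given point can be tilted. Also, $r+1$ is the maximal rank of the rotational curvature matrix [11] of $h-b$. We show that the absolutely convex hull of $\Psi$ has entropy $\epsilon^{-2(1-s_*)+o(1)}$, and that the minimax squared error is
$$n^{-\frac{r+2\alpha+1}{2r+2\alpha+1}+o(1)}.$$
In particular, for indicators the only possible rates are $n^{-2/3},n^{-3/5},n^{-4/7},\dots$.

Counting parameters gives upper bounds with $q+1$ in place of $r$, and piecewise polynomial approximation gives them with $d$. We have $1\le r\le\min(d,q+1)$, and the gap can be arbitrarily large.

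The estimation problem is that of [17]. Let $\psi_1,\dots,\psi_m\in\Psi$, $f_\theta:=\sum_k\theta_k\psi_k$ and $I(\theta):=\sum_k|\theta_k|$, with $\theta$ in some set $\Theta\subset\mathbf R^m$. We observe independent responses $Y_i$ at fixed points $x_1,\dots,x_n\in\mathcal X$, $n\ge2$. The empirical distribution of these points is $Q_n$, and $\|\cdot\|_n$ is the norm of $L_2(Q_n)$. For a loss $\gamma$, write $P_n\gamma_f:=n^{-1}\sum_i\gamma(f(x_i),Y_i)$ and $P\gamma_f:=\mathbf EP_n\gamma_f$. The target $\theta^*$ minimizes $P\gamma_{f_\theta}$ over $\Theta$.

**Assumption L.** For each $y$, the function $\gamma(\cdot,y)$ is Lipschitz with constant 1.

**Assumption M.** There is $\sigma>0$ such that $P(\gamma_{f_\theta}-\gamma_{f_{\theta^*}})\ge\|f_\theta-f_{\theta^*}\|_n^2/\sigma^2$ on $\Theta$.

**Assumption D.** For all $t\in\mathcal T$, $b\in\mathbf R$ and $\delta>0$,
$$Q_n(|h(\cdot,t)-b|\le\delta)\le A\Big(\delta+\frac{\log n}n\Big).$$

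Under Assumption S, a sample from a bounded density satisfies Assumption D with probability tending to one (Section 4.3). Logistic regression satisfies L and M when $I$ is bounded on $\Theta$. The constants $c,C$ below never depend on $n$, $m$ or the design, except through $A$. They come from a compactness argument and are not explicit. The upper bounds have an arbitrarily small loss in the exponent.

Section 2 contains the theorem on numerical rank and its consequences for increments and entropy. Section 3 treats the estimator and the minimax lower bound. All proofs are in Section 4.

## 2. Numerical rank and the increments of the empirical process

Write $\phi_{xt}$ for the $d\times q$ matrix $(\partial_{x_i}\partial_{t_j}\phi)$. In the next theorem, $r$ is any non-negative integer.

**Theorem 2.1.** *Let $\phi$ be real and $C^\infty$ near $\mathcal X\times\mathcal T$, with $\operatorname{rank}\phi_{xt}\le r$ on $\mathcal X\times\mathcal T$. For all $\rho>r$ and $M>0$ there is a constant $C$ with the following property. For each $\mu\ge1$, there are $J\le C\mu^\rho$ and bounded Borel functions $f_j,g_j$ such that*
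$$\sup_{\mathcal X\times\mathcal T}\Big|e^{i\mu\phi(x,t)}-\sum_{j=1}^Jf_j(x)g_j(t)\Big|\le\mu^{-M}.$$

If the rank equals $r$ somewhere, Hörmander's $L_2$ estimate [6] shows that the order $\mu^r$ is necessary. Separability bounds for the Helmholtz kernel are studied in [4].

**Remark.** When the rank is constant, the space is foliated by product sets on which $\phi$ is a function of $x$ plus a function of $t$. The difficulty is that this foliation can be singular where the rank drops. A similar difficulty arises for Fourier integral operators, where it is excluded by the smooth factorization condition of [14]; see also [13]. We know of no earlier proof of Theorem 2.1 without a condition of this kind.

Our proof gains a fixed factor on each stratum of the singular set, at scales that need not be controlled, and then iterates by compactness. The use of rescaling and Taylor approximation follows Yomdin's quantitative Sard theory [20]. The tensor algebra below, and the treatment of functions that vanish to high order, are familiar from spectral synthesis [19].

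**Lemma 2.1.** *Under Assumption S, let $r$ be as in (1) and let $\rho>r$. For each $0<\delta\le1$ there is a linear space $E_\delta$ of dimension at most $C\delta^{-\rho}$ such that every $\psi_{t,b}$ has an approximation $g\in E_\delta$ with*
$$|\psi_{t,b}-g|\le\delta^\alpha1\{|h(\cdot,t)-b|\le\delta\}+C\delta^{\alpha+1}\quad\text{on }\mathcal X.$$

The increment bound now takes a single projection and no chaining. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs.

**Theorem 2.2.** *Under Assumptions S and D, for each $0<s<s_*$ there is $C$ such that, for all $\epsilon,M>0$,*
$$\mathbf E\sup_{\|f_\theta\|_n\le\epsilon,\ I(\theta)\le M}\Big|\frac1n\sum_{i=1}^n\varepsilon_if_\theta(x_i)\Big|\le C\epsilon^sM^{1-s}\sqrt{\frac{\log(2m)}n}.$$

Let $N(\epsilon)$ be the covering number in $L_2(\mathcal X,dx)$ of the absolutely convex hull of $\Psi$.

**Theorem 2.3.** *Under Assumption S, for each $0<s<s_*$ and all small $\epsilon$,*
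$$c\,\epsilon^{-2(1-s_*)}\le\log N(\epsilon)\le C\epsilon^{-2(1-s)}.$$

In the following examples, $x$ and $t$ range over boxes on which Assumption S holds after rescaling.

**Example 1.** For $h=t\cdot x$ we have $r=d$, which gives the exponent of [15]. Polynomials of any fixed positive degree, with free coefficients, also have $r=d$.

**Example 2.** Let $h(x,t)=\max_u\{H_1(x,u)+H_2(t,u)\}$, where $u$ ranges over a compact $\ell$-dimensional manifold and the maximizer is unique and non-degenerate. Then $\nabla_xh$ depends on $t$ only through the maximizer. Hence $r\le\ell+1$, whatever $d$ and $q$ are.

For instance, let $h$ be the largest eigenvalue, assumed simple, of the difference $x-t$ of two symmetric $j\times j$ matrices. Then $\nabla_xh=uu^\top$, with $u$ the unit eigenvector. So $r=j$, while $d=q=j(j+1)/2$. These gradients span all symmetric matrices, so $h$ does not factor through fewer smooth functions of $x$, or of $t$.

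**Example 3.** Let $h(x,t)=H(x,v(t,u(x)))$, where $u$ and $v$ take values in $\mathbf R^j$ and $\mathbf R^\ell$. The vectors $\partial_{t_i}\nabla_xh$ lie in the span of the $\nabla u_a$ and the $\partial_{v_a}\nabla_xH$. Hence $r\le j+\ell+1$. Here the rank is in general not constant.

## 3. Upper and lower bounds for estimation

Fix $0<s<s_*$ and put $\nu:=2(1-s)/(2-s)$. We use the penalty proposed in [17]:
$$\hat\theta\in\arg\min_{\theta\in\Theta}\{P_n\gamma_{f_\theta}+\lambda I(\theta)^\nu\}.$$
Since $\nu<1$, this penalty is not convex. We therefore replace the convexity argument of [17] by a dyadic decomposition.

**Theorem 3.1.** *Under Assumptions S, D, L and M, there is $C$ such that the following holds. If*
$$\lambda\ge C\sigma^{2(1-\nu)}\Big(\frac{\log(2m)}n\Big)^{\frac1{2-s}},$$
*then for each $u>0$, with probability at least $1-e^{-u}$,*
$$\|f_{\hat\theta}-f_{\theta^*}\|_n^2\le4\sigma^2\lambda I(\theta^*)^\nu+C\sigma^4\frac{1+u}n.$$
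*For the ordinary Lasso penalty $\lambda I(\theta)$, the same holds with $1+I(\theta^*)$ in place of $I(\theta^*)^\nu$.*

**Theorem 3.2.** *Under Assumption S, let the design be sampled independently from a density on $\mathcal X$ bounded away from zero and infinity. For large $n$ there is a non-random choice of $m\le n$ elements of $\Ps i$ such that, with probability tending to one, Assumption D holds and, in logistic regression,*
$$\inf_{\hat f}\sup_{I(\theta)\le1}\mathbf E_\theta\|\hat f-f_\theta\|_n^2\ge c\,n^{-\frac1{2-s_*}}.$$

Integrating the tail bound of Theorem 3.1 gives the following conclusion.

**Corollary 3.1.** *In the setting of Theorem 3.2, take any $m=n^{O(1)}$ elements of $\Psi$ that include the ones chosen there. The minimax squared error over $I(\theta)\le1$ is*
$$n^{-\frac{r+2\alpha+1}{2r+2\alpha+1}+o(1)},$$
*and the Lasso attains it.*

## 4. Proofs

### 4.1. Preliminaries

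A subset of a real analytic manifold $H$ is called *thin* if it lies in a countable union of analytic submanifolds of smaller dimension.

**Lemma 4.1.** *The zero set of a non-zero analytic function on a connected manifold is thin. So is the set of critical values of an analytic map into $H$.*

*Proof.* In local coordinates, each zero of $f$ lies on one of the hypersurfaces $\{\partial^\gamma f=0,\ \nabla\partial^\gamma f\ne0\}$.

For the second statement, use induction on the dimension of the domain, which we may take connected. The points where the rank is not maximal lie on countably many hypersurfaces. They remain critical for the restrictions to these, so the induction hypothesis applies. The other points are regular if the maximal rank is $\dim H$. Otherwise their image is thin, by the constant rank theorem. □

A *unit* is a non-vanishing analytic function.

**Theorem 4.1** (Resolution of singularities [2], [5]). *Let $f\not\equiv0$ be analytic on a connected open subset of $\mathbf R^N$, and let $U$ be a relatively compact open subset. There are an analytic manifold $\tilde U$ and a proper surjective analytic map $\pi:\tilde U\to U$, which is an isomorphism over $\{f\ne0\}$, such that $f\circ\pi$ and the Jacobian of $\pi$ are locally monomials times units in suitable coordinates.*

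**Theorem 4.2** (Symmetrization, contraction [8] and concentration [10]). *Under Assumption L, let $\mathcal F$ be a class with $\|f-f^*\|_n\le\epsilon$ for all $f\in\mathcal F$. With probability at least $1-e^{-u}$,*
$$\sup_{\mathcal F}|(P_n-P)(\gamma_f-\gamma_{f^*})|\le4\mathbf E\sup_{\mathcal F}\Big|\frac1n\sum_i\varepsilon_i(f-f^*)(x_i)\Big|+\epsilon\sqrt{\frac{8u}n}.$$

### 4.2. Proofs of the results in Section 2

Put $Z:=\mathcal X\times\mathcal T$. Fix $\rho>r$, $0<p<1$ and an integer $k>(d+q)/p$. For a function $K$ on $Z$, let
$$[K]:=\inf\Big\{\sum_j\|f_j\|_\infty^p\|g_j\|_\infty^p:\ K(x,t)=\sum_jf_j(x)g_j(t)\text{ on }Z\Big\},$$
where the sums are countable and the functions are Borel. Then
$$[K+K']\le[K]+[K'],\qquad[KK']\le[K][K'],\qquad[K]\le C\|K\|^p_{C^k(\frac32Z)}.\tag{2}$$
For the last inequality, multiply by a cutoff and expand in a Fourier series.

Let $\Delta\subset\mathbf C^{d+q}$ be the open polydisc of radius 2, with real part $\Delta_{\mathbf R}$. Let $\mathcal H$ be the set of holomorphic functions on $\Delta$ that are bounded by 1 and real on $\Delta_{\mathbf R}$. It is compact under locally uniform convergence. For $\phi\in\mathcal H$, let $\operatorname{def}(\phi)$ be the supremum over $\Delta_{\mathbf R}$ of the absolute values of the minors of $\phi_{xt}$ of order $r+1$, or zero if there are none. This is a lower semicontinuous function of $\phi$.

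A *chart* is a map $\chi(x,t)=(\chi_1(x),\chi_2(t))$ that is holomorphic near $\bar\Delta$, maps $\bar\Delta$ into $\Delta$, is real at real points and is injective on $Z$. Put
$$\phi^\chi(x,t):=\phi(\chi(x,t))-\phi(\chi(x,0))-\phi(\chi(0,t))+\phi(\chi(0,0)).$$
For $0<\kappa\le1/2$, call the chart *$\kappa$-flat* for $\phi$ if $\sup_\Delta|\phi^\chi|<\kappa$. This is an open condition on $\phi$. Since $\chi$ is a product map, $[K1_{\chi(Z)}]\le[K\circ\chi]$. In particular,
$$[Ke^{i\mu\phi}]\le[K]\,[e^{i\mu\phi^\chi}]\quad\text{if }K\text{ vanishes outside }\chi(Z).\tag{3}$$

Given $\phi$, define
$$\langle K\rangle:=\inf\Big\{[K_0]+\sum_{j=1}^J\kappa_j^\rho[K_j]\Big\}.$$
The infimum is over finite decompositions $K=K_0+\dots+K_J$ on $Z$ such that, for $j\ge1$, the function $K_j$ vanishes outside $\chi_j(Z)$ for some $\kappa_j$-flat chart $\chi_j$. This quantity is subadditive, and
$$\langle K\rangle\le[K],\qquad\langle KK'\rangle\le\langle K\rangle[K'].\tag{4}$$

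**Proposition 4.1.** *If $\phi\in\mathcal H$ and $\operatorname{def}(\phi)=0$, then $\langle1\rangle=0$.*

Fix such a $\phi$ until the proposition is proved. Call a compact set $E\subset\Delta_{\mathbf R}$ *negligible* if there are functions $K\in C^\infty(\mathbf R^{d+q})$, equal to 1 on $E$, with $\langle K\rangle$ arbitrarily small. We must show that $Z$ is negligible.

**Lemma 4.2.** *A compact set covered by countably many negligible sets is negligible.*

*Proof.* We use the identity
$$1-\prod_{j\le J}(1-K_j)=\sum_{j\le J}K_j\prod_{l<j}(1-K_l).\tag{5}$$
By (2) and (4), functions $K_j$ belonging to negligible sets can be chosen one after another so that the $j$th summand has $\langle\cdot\rangle<\eta2^{-j}$.

First let $E$ be negligible. Choose in this way $k+1$ functions equal to 1 on $E$, and put $R:=\prod_{j\le k+1}(1-K_j)$. A derivative of $R$ of order $l\le k$ is $O(\operatorname{dist}(\cdot,E)^{k+1-l})$. Let $\zeta_\delta$ be a cutoff equal to 1 near $E$, supported within distance $\delta$ of $E$, with derivatives of order $l$ of size $O(\delta^{-l})$. Then $\|R\zeta_\delta\|_{C^k}=O(\delta)$. The function $K=1-R+R\zeta_\delta$ equals 1 on a *neighborhood* of $E$, and $\langle K\rangle<2\eta$ for small $\delta$.

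Now let the negligible sets $E_1,E_2,\dots$ cover a compact set. Choose $K_j$ as above, equal to 1 on a neighborhood of $E_j$. Finitely many of these neighborhoods cover the compact set, so (5) equals 1 there for some $J$. □

The next lemma produces a fibration on any analytic submanifold, including one on which the rank of $\phi_{xt}$ drops.

**Lemma 4.3.** *Let $H\subset\Delta_{\mathbf R}$ be an analytic submanifold. For each $z_0=(x_0,t_0)\in H$ outside a thin set, there are an integer $\ell\le2r$, splittings $x=(x',x'')$ and $t=(t',t'')$ of the coordinates, and analytic maps*
$$y(z)\in\mathbf R^\ell,\qquad F(y,x''),\qquad G(y,t''),$$
*defined near $z_0\in H$, $(0,x_0'')$ and $(0,t_0'')$ respectively, with $y(z_0)=0$, such that the graphs $X_y:=\{x'=F(y,x'')\}$ and $T_y:=\{t'=G(y,t'')\}$ satisfy:*

*(a) $z\in X_{y(z)}\times T_{y(z)}$ for $z\in H$ near $z_0$;*

*(b) at each $(x,t)\in X_y\times T_y$, we have $\xi^\top\phi_{xt}=0$ and $\phi_{xt}\tau=0$ for all $\xi$ tangent to $X_y$ at $x$ and all $\tau$ tangent to $T_y$ at $t$.*

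*Proof.* The two-form
$$\beta:=d\Big(\sum_j\phi_{t_j}dt_j\Big)=\sum_{i,j}\phi_{x_it_j}\,dx_i\wedge dt_j$$
is closed. Its kernel is the direct sum of the left and right kernels of $\phi_{xt}$. On the open set $O$ where the rank is maximal, the kernel is therefore an involutive distribution of codimension at most $2r$. Its leaves are locally products. Indeed, the projections of a leaf on the two factors have constant ranks, whose sum is the dimension of the leaf.

The manifold $H$ need not meet $O$, so we move it. The claim is local, and we take $H$ to be a small connected coordinate patch. Choose a vector $v$ from a point of $H$ to a point of $O$. By analyticity, $z+av\in O$ for a dense open set of $(z,a)\in H\times(-a_0,a_0)$. Consider
$$\mathcal K(z,a):=T_zH\cap\ker\beta_{z+av}.$$
This is the kernel of an analytic matrix, whose maximal rank we call $\ell$. We have $\ell\le2r$. On a dense open set, $\mathcal K$ is an involutive distribution tangent to the slices on which $a$ is constant.

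Choose $\ell$ rows of the matrix that are somewhere independent. Their exterior product can be written as $a^j\Omega(z,a)$, with $\Omega$ analytic and $\Omega(\cdot,0)\not\equiv0$. Discard the thin set where $\Omega(z,0)=0$. Near any other point $(z,0)$, the form $\Omega$ is non-zero and, by continuity, decomposable. Its kernel is an analytic distribution that agrees with $\mathcal K$ on a dense open set, and so it is involutive.

By the theorem of Frobenius, there are analytic coordinates $(y,u,a)$, ranging over a box, in which this distribution is spanned by the $\partial_u$. Here $y\in\mathbf R^\ell$. Write $z+av=(x(y,u,a),t(y,u,a))$. We claim that, with $x=x(y,u,a)$ and $t=t(y,\tilde u,a)$,
$$(\partial_ux)^\top\phi_{xt}(x,t)=0,\qquad\phi_{xt}(x,t)\,\partial_{\tilde u}t=0.\tag{6}$$
For $(y,u,a)$ in the dense open set and $\tilde u$ near $u$, this holds because the leaves in $O$ are locally products. It extends to all $\tilde u$ by analyticity, and to all $(y,u,a)$ by continuity.

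Set $a=0$, and discard the thin set where $\partial_ux$ or $\partial_ut$ has less than its maximal rank. Near a remaining point, the constant rank theorem shows that the images of $(y,u)\mapsto(y,x)$ and $(y,u)\mapsto(y,t)$ are graphs of the stated form. Now (a) holds by construction, and (b) is (6). □

Neighborhoods of the sets $X_y\times T_y$ may overlap heavily. The following lemma will let us divide by the overlap. Throughout, $L:=\log(1/\delta)$.

**Lemma 4.4.** *Let $H$ be an analytic manifold, $B\subset\mathbf R^\ell$ a closed ball centered at 0, and $D\ge0$ analytic near $H\times B$. Put*
$$\Gamma_\delta(z):=\delta^{-\ell}\int_Be^{-D(z,y)/\delta^2}dy.$$
*Each $z_1\in H$ outside a thin set has a coordinate neighborhood on which, for all small $\delta$,*
$$|\partial^\gamma\Gamma_\delta|\le CL^{2k}\Gamma_\delta+C,\qquad|\gamma|\le k.$$

*Proof.* We may work on a small connected patch of $H$ and assume $D\not\equiv0$. Let $R$ be the radius of $B$, and apply Theorem 4.1 to $D(z,y)(R^2-|y|^2)$. Cover $\tilde U$ by countably many coordinate patches in which both factors and the Jacobian are monomials times units. Restrict the map $z\circ\pi$ to each coordinate subspace of each patch, and discard all critical values. By Lemma 4.1 they form a thin set.

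Let $z_1$ be a remaining point, and take any point of $\tilde U$ above it. The coordinates that vanish there, together with the components of $z\circ\pi$, have independent differentials. We can thus choose local coordinates $(z,w)$, with $w\in\mathbf R^\ell$, in which $D$, $R^2-|y|^2$ and $\mathcal J:=\det\partial_wy$ are units times monomials *in $w$ alone*. On a small box in these coordinates, the condition $y\in B$ does not depend on $z$, and
$$|\partial_z^\gamma D|\le CD,\qquad\big|\partial_z^\gamma|\mathcal J|\big|\le C|\mathcal J|.$$

Since $\pi$ is proper, finitely many such boxes cover $\pi^{-1}(\{z\}\times B)$ for all $z$ near $z_1$. For fixed $z$, the map $\pi$ is a bijection between the fibers outside null sets. Change variables in $\Gamma_\delta$ using a smooth partition of unity, differentiate in $z$ with $w$ fixed, and change back. This gives
$$|\partial^\gamma\Gamma_\delta(z)|\le C\delta^{-\ell}\int_B(1+D/\delta^2)^ke^{-D/\delta^2}dy.$$
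Splitting the integral at $D/\delta^2=L^2$ finishes the proof. □

*Proof of Proposition 4.1.* We show by induction on $\dim H$ that every compact subset of an analytic submanifold $H\subset\Delta_{\mathbf R}$ is negligible. The case $H=\Delta_{\mathbf R}$ is what we need. By the induction hypothesis, a thin subset of $H$ is covered by countably many negligible sets. In dimension zero, thin sets are empty.

Take $z_0$ as in Lemma 4.3. Choose $c_0>0$ and a closed ball $B$ about $0\in\mathbf R^\ell$ so small that, for $y\in B$, the maps $F(y,\cdot)$ and $G(y,\cdot)$ extend holomorphically to the polydiscs of radius $3c_0$, with $X_y\times T_y$ in a fixed compact subset of $\Delta$. Let $U$ be a neighborhood of $z_0$ on which $x''$ and $t''$ are within $c_0$ of $x_0''$ and $t_0''$. Take it so small that (a) holds, with $y(z)\in\frac12B$, on $H\cap U$. On $U$, define $\Gamma_\delta$ as in Lemma 4.4, with
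$$D(z,y):=|x'-F(y,x'')|^2+|t'-G(y,t'')|^2.$$
If $\ell=0$, there is no integration.

*Step 1. For every fixed smooth $\zeta$ supported in $U$,*
$$\langle\zeta\Gamma_\delta\rangle\le CL^C\delta^{2\rho-\ell}.\tag{7}$$

Cut $B$ into $O(\delta^{-\ell})$ sets $B_j$ of diameter at most $\delta$. Pick $y_j\in B_j$, and let $\Gamma_{\delta,j}$ be the contribution of $B_j$ to $\Gamma_\delta$. Use $w:=x'-F(y_j,x'')$ and $\tilde w:=t'-G(y_j,t'')$ as coordinates in place of $x'$ and $t'$. Define the chart $\chi_j(u,v)$ by
$$w=L\delta u',\quad x''=x_0''+c_0u'',\qquad\tilde w=L\delta v',\quad t''=t_0''+c_0v''.$$

By (b) and analytic continuation, the derivatives $\phi_{x''t''}$, $\phi_{x''\tilde w}$ and $\phi_{wt''}$ vanish on $\{w=\tilde w=0\}$. So do
$$\partial_w\phi_{x''t''}=\partial_{x''}\phi_{wt''}\qquad\text{and}\qquad\partial_{\tilde w}\phi_{x''t''}=\partial_{t''}\phi_{x''\tilde w}.$$
Hence every entry of the mixed Hessian of $\phi\circ\chi_j$ is $O(L^2\delta^2)$ on $\Delta$. Integrating, we see that $\chi_j$ is $CL^2\delta^2$-flat.

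Let $\vartheta$ be a smooth cutoff, supported in the cube of radius 1 and equal to 1 on the cube of radius $1/2$. Put
$$K_j:=\zeta\,\Gamma_{\delta,j}\,\vartheta\big((w,\tilde w)/(L\delta)\big).$$
This function vanishes outside $\chi_j(Z)$. For $y\in B_j$, the quotients $(F(y,\cdot)-F(y_j,\cdot))/\delta$ are bounded in $C^k$, and likewise for $G$. So $\Gamma_{\delta,j}\circ\chi_j$ has $C^k$ norm at most $CL^C$, and (2) gives $[K_j]\le CL^C$.

Where the cutoff differs from 1, we have $D(z,y)\ge cL^2\delta^2$ for $y\in B_j$. The remainder $K_0:=\zeta\Gamma_\delta-\sum_jK_j$ therefore has $C^k$ norm at most $C\delta^{-C}e^{-cL^2}$. This proves (7).

*Step 2. Division by the overlap.* On $H\cap U$ we have $D(z,y)\le C|y-y(z)|^2$, so that $\Gamma_\delta\ge c$. Apply Lemma 4.4 to $H\cap U$. Near each $z_1\in H\cap U$ outside a thin set, the restriction of $1/\Gamma_\delta$ to $H$ then has $C^k$ norm at most $CL^C$.

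Let $\Pi$ be a smooth local retraction onto $H$. Let $\zeta$ be a cutoff with small support, equal to 1 near $z_1$. The smooth function
$$K:=\zeta\Gamma_\delta\cdot\frac{\zeta}{\Gamma_\delta\circ\Pi}$$
equals 1 on a compact neighborhood of $z_1$ in $H$ that does not depend on $\delta$. By (2), (4) and (7),
$$\langle K\rangle\le CL^C\delta^{2\rho-\ell}\to0,$$
because $\ell\le2r<2\rho$. So this neighborhood is negligible.

Countably many such neighborhoods cover $H$ up to a thin set. Lemma 4.2 completes the induction. □

*Proof of Theorem 2.1. Step 1: analytic phases.* For each $\phi\in\mathcal H$ with $\operatorname{def}(\phi)=0$, Proposition 4.1 gives a decomposition
$$1=\sum_{j\ge0}K_j,\qquad[K_0]+\sum_{j\ge1}\kappa_j^\rho[K_j]\le\tfrac12.\tag{8}$$
Its charts remain $\kappa_j$-flat on a neighborhood of $\phi$. By compactness and lower semicontinuity, there are $\eta_0>0$ and finitely many decompositions (8) such that one of them applies to any $\phi\in\mathcal H$ with $\operatorname{def}(\phi)\le\eta_0$.

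For the charts of that decomposition, $\phi^{\chi_j}/\kappa_j\in\mathcal H$. As only finitely many charts occur, the chain rule and the Cauchy–Binet formula give a constant $M_0>0$ with
$$\operatorname{def}(\phi^{\chi_j}/\kappa_j)\le2^{M_0}\operatorname{def}(\phi)\le\kappa_j^{-M_0}\operatorname{def}(\phi).$$
For $\mu\ge1$, put
$$W(\mu):=\sup\{[e^{i\mu\phi}]:\ \phi\in\mathcal H,\ \operatorname{def}(\phi)\le\eta_0\mu^{-M_0}\}.$$
By (2) and Cauchy's estimates, $S(\Lambda):=\sup_{1\le\mu\le\Lambda}\mu^{-\rho}W(\mu)$ is finite for every $\Lambda$.

Let $\mu_0$ be the largest $1/\kappa_j$ that occurs. For $\mu_0\le\mu\le\Lambda$ and $\phi$ as in the definition of $W(\mu)$, (3) and (8) give
$$[e^{i\mu\phi}]\le[K_0]W(\mu)+\sum_{j\ge1}[K_j]W(\kappa_j\mu)\le\tfrac12\mu^\rho S(\Lambda).$$
Hence $S(\Lambda)\le S(\mu_0)$. That is, $W(\mu)\le C\mu^\rho$ for all $\mu\ge1$.

*Step 2: smooth phases.* Let $\phi$ be as in the theorem, extended smoothly to $\mathbf R^{d+q}$. By (2), we may assume that $\mu$ is large. Fix $\eta>0$, and cut $Z$ into cubes of radius $\delta:=1/\lceil\mu^\eta\rceil$. For a cube with center $z_0$, let $\phi_0(z):=\phi(z_0+\delta z)-\phi(z_0)$, and let $\phi_1$ be its Taylor polynomial of degree $N\ge k+2$.

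Then $\phi_1\in\mathcal H$, and $\phi_0-\phi_1$ has norm $O(\delta^{N+1})$ in $C^{k+2}(\Delta_{\mathbf R})$. The minors of $\phi_{xt}$ of order $r+1$ vanish to infinite order at $z_0$, so $\operatorname{def}(\phi_1)=O(\delta^{N+1})$. Take $\eta N>M_0+1$. Step 1 then applies to $\phi_1$, and $[e^{i\mu(\phi_0-\phi_1)}]\le C$ by (2). Summing over the cubes,
$$[e^{i\mu\phi}]<S_\mu:=C\mu^{\rho+\eta(d+q)}.$$

*Step 3: truncation.* Take a representation with $\sum_jc_j^p\le S_\mu$, where $c_j:=\|f_j\|_\infty\|g_j\|_\infty$ is non-increasing. Then $\sum_{j>J}c_j\le S_\mu^{1/p}J^{1-1/p}$. This is at most $\mu^{-M}$ once $J\ge(S_\mu\mu^{Mp})^{1/(1-p)}$. Since $\rho-r$, $\eta$ and $p$ can be taken arbitrarily small, the theorem follows. □

*Proof of Lemma 2.1.* Let $\vartheta$ be smooth and non-decreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\zeta$ be a smooth cutoff equal to 1 on $[-3,3]$. Put $w_\delta(u):=u^\alpha\vartheta(u/\delta)\zeta(u)$. On $[-3,3]$, this differs from $u_+^\alpha$ by at most $\delta^\alpha1\{|u|\le\delta\}$. Moreover, $|\hat w_\delta(\omega)|\le C_j(1+\delta|\omega|)^{-j}$ for every $j$. So for fixed $\eta>0$ and $\mu:=\delta^{-1-\eta}$,
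$$w_\delta(h-b)=\frac1{2\pi}\int_{-\mu}^\mu\hat w_\delta(\omega)e^{-i\omega b}e^{i\omega h}d\omega+O(\delta^{\alpha+1}).$$

Consider the phase $a\,h(x,t)$, with $(t,a)\in\mathcal T\times[-1,1]$ as its second variable. By (1), its mixed Hessian has rank at most $r$. Theorem 2.1 gives one space, of dimension at most $C\mu^{r+\eta}$, that approximates every $e^{i\omega h(\cdot,t)}$ with $|\omega|\le\mu$ uniformly within $\delta^{\alpha+2}$. Insert these approximations, use $\|\hat w_\delta\|_1\le C/\delta$, and take real parts. Finally choose $\eta$ with $(1+\eta)(r+\eta)\le\rho$. □

*Proof of Theorem 2.2.* Write $s=(2\alpha+1)/(\rho+2\alpha+1)$, so that $\rho>r\ge1$. We use the standard bound
$$\mathbf E\max_{j\le m}\Big|\frac1n\sum_i\varepsilon_ig_j(x_i)\Big|\le\max_j\|g_j\|_n\sqrt{\frac{2\log(2m)}n}.\tag{9}$$
It settles the case $\epsilon\ge M$. Otherwise put $\delta:=(\epsilon/M)^{2/(\rho+2\alpha+1)}$, so that
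$$\epsilon\delta^{-\rho/2}=M\delta^{\alpha+1/2}=\epsilon^sM^{1-s}.$$
If $\delta^\rho<1/n$, the trivial bound $\epsilon$ suffices.

If $\delta^\rho\ge1/n$, then $(\log n)/n\le C\delta$. Let $\Pi$ now be the orthogonal projection onto $E_\delta$ in $L_2(Q_n)$. Lemma 2.1 and Assumption D give $\|\psi_j-\Pi\psi_j\|_n\le C\delta^{\alpha+1/2}$. As in [3], we split $f_\theta$ into $\Pi f_\theta$ and a remainder. By Cauchy–Schwarz, the first part contributes at most $\epsilon\sqrt{\dim E_\delta/n}$. By (9), the second contributes at most $CM\delta^{\alpha+1/2}\sqrt{\log(2m)/n}$. □

For the lower bounds we adapt the use of nearly orthogonal ridge functions in [9] and [15].

**Lemma 4.5.** *There is a smooth function $0\le\zeta\le1$, supported in $\mathcal X$, such that for small $\delta$ there are $J\asymp\delta^{-r}$ functions $u_1,\dots,u_J$ with the following properties.*

*(a) Each $u_j$ is a combination of at most $C$ elements of $\Psi$, with coefficients of $\ell_1$ norm at most $C\delta^{-\alpha}$. It is bounded by $C$ and supported in a set $\{|h(\cdot,t)-b|\le C\delta\}$.*

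*(b) $\sum_ju_j^2\le C\delta^{1-r}$.*

*(c) The matrix $\Sigma:=(\int u_iu_j\zeta\,dx)_{i,j}$ has smallest eigenvalue at least $c\delta$.*

*Proof.* The maximum in (1) is attained at an interior point $(x_0,t_0)$. Select $r-1$ coordinates of $t$ whose columns in (1), together with $\nabla_xh$, are independent there. Freeze the other coordinates. For $x$ near $x_0$, for $t,t'$ near $t_0$ and for all real $\omega,\omega'$,
$$|\omega\nabla_xh(x,t)-\omega'\nabla_xh(x,t')|\ge c\big(|\omega-\omega'|+|\omega||t-t'|\big).\tag{10}$$
All $x$-derivatives of $\omega h(x,t)-\omega'h(x,t')$ are bounded by constant multiples of the right side. Let $\zeta$ be supported in this neighborhood and equal to 1 near $x_0$.

Put $N:=\alpha+1+r$ and
$$w(u):=\sum_{l=0}^N(-1)^l\binom Nl(u-l)_+^\alpha.$$
This is a non-zero multiple of the $r$th difference of a B-spline. It is bounded, is supported in $[0,N]$, and satisfies $|\hat w(\omega)|\le C\min(1,|\omega|^r)$.

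Our functions are $u_{t,b}:=w((h(\cdot,t)-b)/\delta)$. The parameter $t$ runs through a grid of mesh $R\delta$ near $t_0$, where $R\ge1$ is a large constant. The threshold $b$ runs through a grid of mesh $(N+1)\delta$ near $h(x_0,t_0)$. Functions with the same $t$ have disjoint supports. This gives (a) and (b). The diagonal entries of $\Sigma$ are at least $c\delta$, since $\nabla_xh\ne0$.

For $t\ne t'$, use Fourier inversion, after mollifying $w$ if $\alpha=0$. By (10) and non-stationary phase [7, Theorem 7.7.1],
$$\Big|\int u_{t,b}u_{t',b'}\zeta\,dx\Big|\le C\iint|\omega|^r\Big(1+\frac{|\omega-\omega'|+|\omega||t-t'|}\delta\Big)^{-r-3}d\omega\,d\omega'\le C\delta\Big(\frac\delta{|t-t'|}\Big)^{r+1}.$$
Given $t,b,t'$, the supports meet for at most $C|t-t'|/\delta$ values of $b'$. The absolute values of the off-diagonal entries in a row of $\Sigma$ therefore sum to at most
$$C\delta\sum_{j\in\mathbf Z^{r-1}\setminus\{0\}}(R|j|)^{-r}\le C\delta R^{-r}.$$
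Taking $R$ large proves (c). □

For $v\in\{-1,1\}^J$, put
$$f^v:=c_1\delta^{r+\alpha}\sum_jv_ju_j.\tag{11}$$
By (a), if $c_1$ is small enough, every $f^v$ is a combination of elements of $\Psi$ with coefficients of $\ell_1$ norm at most 1.

*Proof of Theorem 2.3.* The Varshamov–Gilbert lemma [16] gives $e^{cJ}$ sign vectors at pairwise Hamming distance at least $J/8$. By Lemma 4.5(c), the corresponding functions (11) have squared distances at least $c\delta^{r+2\alpha+1}$. This is the lower bound.

For the upper bound, Assumption S and compactness give
$$\operatorname{Leb}\{x\in\mathcal X:\ |h(x,t)-b|\le\delta\}\le C\delta.\tag{12}$$
Hence $\Psi$ has an $\epsilon$-net of size $\epsilon^{-C}$, and lies within $C\delta^{\alpha+1/2}$ of $E_\delta$. Cover the projection onto $E_\delta$ of the hull of the net by a volume argument. For the remainder use Maurey's lemma [12]: the absolutely convex hull of $m$ vectors of norm at most $R$ has $\epsilon$-entropy at most $\lceil R^2/\epsilon^2\rceil\log(2m+1)$. We get
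$$\log N(3\epsilon)\le C\big(\delta^{-\rho}+\delta^{2\alpha+1}\epsilon^{-2}\big)\log(1/\epsilon).$$
Take $\delta=\epsilon^{2/(\rho+2\alpha+1)}$, with $\rho$ close enough to $r$. □

### 4.3. Proofs of the results in Section 3

*Proof of Theorem 3.1.* Put $\epsilon_0:=\sigma^2/\sqrt n$ and $I_0:=\epsilon_0(\log(2m))^{-1/(2-2s)}$. For integers $j,l\ge0$, apply Theorems 4.2 and 2.2 to the class
$$\|f_\theta-f_{\theta^*}\|_n\le2^l\epsilon_0,\qquad I(\theta-\theta^*)\le2^jI_0,$$
with $u+j+l+2$ in place of $u$. The exceptional probabilities sum to less than $e^{-u}$.

For a given $\theta$, put $a:=1+\|f_\theta-f_{\theta^*}\|_n/\epsilon_0$ and $b:=1+I(\theta-\theta^*)/I_0$. Take the smallest $l$ and $j$ with $2^l\ge a$ and $2^j\ge b$. Outside the exceptional event, for all $\theta$,
$$\begin{aligned}|(P_n-P)(\gamma_{f_\theta}-\gamma_{f_{\theta^*}})|&\le\frac{C\sigma^2}n\Big(a^sb^{1-s}+a\sqrt{1+u+\log(ab)}\Big)\\&\le\frac{\sigma^2}n\Big(\frac{a^2}4+C(b^\nu+u)\Big)\\&\le\frac{\|f_\theta-f_{\theta^*}\|_n^2}{2\sigma^2}+\lambda I(\theta-\theta^*)^\nu+C\sigma^2\frac{1+u}n.\end{aligned}$$
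The second line uses Young's inequality, and the third uses the condition on $\lambda$.

By the definition of $\hat\theta$ and Assumption M,
$$\frac{\|f_{\hat\theta}-f_{\theta^*}\|_n^2}{2\sigma^2}\le\lambda\big(I(\hat\theta-\theta^*)^\nu+I(\theta^*)^\nu-I(\hat\theta)^\nu\big)+C\sigma^2\frac{1+u}n.$$
Since $I^\nu$ is subadditive, the bracket is at most $2I(\theta^*)^\nu$. For the ordinary Lasso, use $I(\hat\theta-\theta^*)^\nu\le1+I(\hat\theta)+I(\theta^*)$ instead. □

*Proof of Theorem 3.2.* Apply Bernstein's inequality and (12) to the sets $\{|h(\cdot,t)-b|\le\delta\}$, with $(t,b,\delta)$ in a bounded grid of mesh $1/n$. There are polynomially many of them. Every set of this form is contained in one from the grid whose $\delta$ is larger by at most $C/n$. So Assumption D holds, for a fixed $A$, with probability tending to one.

Use Lemma 4.5 with $\delta:=n^{-1/(2r+2\alpha+1)}$. It involves $m\le C\delta^{-r}\le n$ elements of $\Psi$. Let $g$ be the design density, and let $\hat\Sigma$ have entries $\int u_iu_j(\zeta/g)\,dQ_n$. Then $\mathbf E\hat\Sigma=\Sigma$. By (b), in the Frobenius norm,
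$$\mathbf E\|\hat\Sigma-\Sigma\|^2\le C\delta^{2-2r}/n=o(\delta^2).$$
With probability tending to one, the smallest eigenvalue of $\hat\Sigma$ is therefore at least $c\delta$. As $\zeta/g$ is bounded, the functions (11) then satisfy
$$\|f^v-f^{v'}\|_n^2\ge c\,\delta^{2r+2\alpha+1}\#\{j:v_j\ne v_j'\}=\frac cn\,\#\{j:v_j\ne v_j'\}.$$

If $v$ and $v'$ differ in one place, (a) and Assumption D give $\|f^v-f^{v'}\|_n^2\le C/n$. The Kullback–Leibler divergence between the two logistic models is at most $n\|f^v-f^{v'}\|_n^2/8$, and so it is bounded. Assouad's lemma [16, Theorem 2.12] now shows that every estimator of $v$ has worst-case expected Hamming error at least $cJ$. Apply this to the $v$ for which $f^v$ is closest to $\hat f$. The risk of $\hat f$ is at least
$$cJ/n\ge c\,n^{-\frac{r+2\alpha+1}{2r+2\alpha+1}}=c\,n^{-\frac1{2-s_*}}.\qquad\square$$
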